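# Dynamic Content Caching with Waiting Costs in Cache Hierarchies: A Competitive Ratio Independent of the Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a tree of caches rooted at a backend server whose contents keep changing. Moving a copy over a link incurs a fetching cost. Each request incurs a waiting cost linear in its delay and an ageing cost linear in the age of the copy it receives. Requests are arbitrary, and decisions do not depend on the update epochs. For caches of infinite capacity, we give a deterministic online policy whose cost for each content is at most $13+8\rho+4\lceil\log_3(2+1/\rho)\rceil$ times the offline optimum, where $\rho\in(0,\infty)$ is the ratio of the content's ageing and waiting cost rates. This factor is independent of the depth, size and link costs of the tree. When the leaf caches hold $M$ contents and the internal caches can hold all contents, the optimal randomized competitive ratio is $\Theta(\log M)$ for fixed cost rates. We also show that no network-independent ratio is possible if the internal caches hold only half of the contents, or if the tree is replaced by a general graph.

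## I. Introduction

Content distribution networks deliver news, prices and social media feeds through several tiers of caches. These contents change often, so every tier must decide when its copy is too old to use. Refreshing a copy consumes bandwidth, while keeping it degrades what the users receive.

Koley and Singh [1] added a third option to this trade-off: a cache may let requests wait, so that one fetch serves several of them. They measure staleness by the age of version (AoV), the number of updates that a copy has missed. For one cache and Poisson requests of known rates, they derive the optimal policy under infinite capacity and a Whittle index policy under finite capacity. They propose networks of caches with separate user populations as future work.

In a network, the upper links are shared, and a copy carries its age with it as it moves down. The right time to fetch at one cache therefore depends on the queues and copies at all the others. If stale copies may never be served, the problem becomes online multi-level aggregation (MLA) [2]. The best published competitive ratio for MLA in terms of the depth $D$ of the tree is $O(D)$ [3].

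In this work, we show that the dependence on the tree disappears when caches can store all contents and both ageing and waiting have finite positive prices, as in [1]. Our policy uses no popularity estimates. Its guarantee holds for every request sequence, against an optimum that knows the sequence in advance.

### A. Related Work

Abolhassani et al. study AoV costs under Poisson requests, for one cache [4] and for several caches [5], without the option to wait.

MLA with one link is the TCP acknowledgment problem [6]. For general trees, Bienkowski et al. [2] gave a ratio exponential in $D$. This was improved to $O(D)$ for deadlines [7], and to $O(D^2)$ [8] and then $O(D)$ [3] for delay costs. The bound of Azar and Iluz [9] for non-monotone penalties also grows with $D$. Constant ratios on all trees are known for Poisson arrivals of known rates [10], and when each service pays only its largest delay [11]. Moseley et al. [12] treat holding and backlog costs on two levels, with demands announced in advance.

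The closest work is that of Bienkowski, Böhm, Byrka and Marcinkowski [13]. They show that online facility location with linear delay has a constant competitive ratio if a client may join an old facility by paying its age. On a single point, their model is one infinite cache with equal ageing and waiting rates. Their clients pay for connections individually, whereas our requests share links at every level of a tree.

We use several known ideas. Our request budgets follow the dual ascent of Jain and Vazirani [14] and its inventory versions [15], [16]. Pruning from the top of the tree downwards appears in offline algorithms [2], [15], and nested time grids are familiar from inventory theory [17]. Our offline problem with infinite capacity is a case of facility location with hierarchical costs, which has a constant-factor approximation [18]. The batching rule in Section IV comes from [6] and from paging with delay [19]. Recent tight bounds for the latter problem, which has one cache and static contents, are in [20], [21].

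### B. Our Contribution

1. For infinite capacities, we give a deterministic policy whose competitive ratio depends only on the ratio of the ageing and waiting rates (Theorem 3). To our knowledge, this is the first depth-independent guarantee for aggregation on general trees with arbitrary arrivals and per-request waiting costs.
2. We allow the leaf caches to have finite capacity $M$, with internal caches that can store all contents. For fixed cost rates, we obtain a randomized ratio $O(\log M)$, and a deterministic constant against an optimum with half the leaf capacity (Theorem 5).
3. We show that the order $\log M$ is optimal, and that neither the assumption on internal caches nor the tree topology can be dropped (Theorem 6).

Our bounds grow as the cost ratio tends to $0$ or $\infty$. In particular, they do not settle MLA itself.

## II. System Model

A server is the root of a finite tree, and the remaining nodes form the set $V$ of caches. We write $T_u$ for the set consisting of cache $u$ and its descendants. The server hosts $N$ contents, and the caches are initially empty.

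*Content fetching.* At any time, cache $v$ may fetch its parent's copy of content $n$ at cost $c_v^n>0$. Fetches are instantaneous. Each copy has a *timestamp*, the time at which it left the server. The server's own copy always bears the current time. A cache that obtains two copies of a content keeps the newer one.

*Cache capacities.* Discarding a copy is free. A capacity bounds the number of contents retained once all actions of an instant are complete. Thus, as in [1], a full cache may fetch, serve and discard a content.

*Content requests.* Request $j$ arrives at time $t_j\ge0$ at cache $v_j$ and names one content. It must eventually be served from a copy at $v_j$. Arrivals are arbitrary and may coincide.

*Ageing and waiting costs.* Content $n$ has an ageing rate $a_n>0$ and a waiting rate $w_n>0$. Serving a request $j$ for it at time $t$, with a copy of timestamp $s$, costs
$$
w_n(t-t_j)+a_n(t-s). \tag{1}
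$$

*Content updates.* In [1], content $n$ is updated by a Poisson process of rate $\lambda_n$, and a request pays $c_a$ per missed update. We consider policies, online or offline, whose decisions do not depend on the update epochs. For them, (1) with $a_n=c_a\lambda_n$ and $w_n=c_w$ is the expected cost in [1]. We work with (1) throughout.

### A. The Optimal Content Caching and Delivery Problem

An online policy sees all requests that have arrived so far, and may act between arrivals. For a finite request sequence $\sigma$, let $\mathrm{OPT}(\sigma)$ be the least total cost achievable with full knowledge of $\sigma$. A policy is *$\Gamma$-competitive* if its expected cost on every fixed $\sigma$ is at most $\Gamma\cdot\mathrm{OPT}(\sigma)+C$, with $C$ independent of $\sigma$.

This also bounds the long term average cost. Let $\sigma_T$ be the requests up to time $T$. Any policy $\pi$ can be stopped at $T$ and completed by sending every content once over every link. Hence $\mathrm{OPT}(\sigma_T)$ exceeds the cost of $\pi$ up to $T$ by at most a constant. Under any exogenous request process, a $\Gamma$-competitive policy therefore has average cost at most $\Gamma$ times that of $\pi$.

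We define
$$
\rho_n=\frac{a_n}{w_n},\qquad R(\rho)=13+8\rho+4\left\lceil\log_3\left(2+\frac1\rho\right)\right\rceil,
$$
and set $\bar\rho=\max_n\rho_n$ and $\bar R=\max_nR(\rho_n)$.

## III. Infinite Caching Capacity

Without capacity constraints the contents do not interact. We fix one content and omit its index.

### A. Problem Reformulation

We first replace the costs (1) by time windows that can be computed online. Call $X\subseteq V$ *rooted* if, with each cache, it contains all caches above it. Let $c(X)=\sum_{v\in X}c_v$. The least cost of serving request $j$ with timestamp $s$ is
$$
\phi_j(s)=w(s-t_j)^++a(t_j-s)^+.
$$

Each request has a *budget* that grows at rate $w$ from its arrival until a *freezing time* $d_j$. It offers to timestamp $s$ the part of its budget that exceeds $\phi_j(s)$:
$$
y_j(t)=w\,(\min\{t,d_j\}-t_j)^+,\qquad q_j(s,t)=(y_j(t)-\phi_j(s))^+.
$$
We maintain the constraints
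$$
\sum_{j:\,v_j\in X}q_j(s,t)\le c(X)\qquad\text{for all } s\in\mathbb R \text{ and all rooted } X. \tag{2}
$$

*Freezing rule.* The time $d_j$ is the first $t\ge t_j$ for which there are an arrival epoch $s\le t$ and a rooted set $X\ni v_j$ such that $\phi_j(s)\le y_j(t)$ and (2) holds with equality for $(s,X)$.

The rule uses only past arrivals. Write $y_j=y_j(d_j)$ for the final budget and $Y=\sum_jy_j$.

**Lemma 1.** *Every request freezes, with $y_j>0$, and (2) holds at all times. Every schedule that serves all requests costs at least $Y$, whatever the cache capacities.*

*Proof:* See Appendix A.

The *window* of request $j$ is the set of timestamps that its budget can afford:
$$
I_j=\{s:\phi_j(s)\le y_j\}=[L_j,d_j],\qquad L_j=t_j-\frac{y_j}{a},\quad d_j=t_j+\frac{y_j}{w}.
$$
A request makes offers to many timestamps and uses many links. The next lemma shows that all levels of the tree can nevertheless be paid for with twice the total budget.

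**Lemma 2.** *There are finite sets $P_u\subset\mathbb R$, $u\in V$, such that $I_j\cap P_u\ne\emptyset$ whenever $v_j\in T_u$, and*
$$
\sum_{u\in V}c_u|P_u|\le 2Y.
$$

*Proof:* See Appendix B.

### B. Content Fetching and Delivery Policy

The sets $P_u$ are used only in the analysis. The policy must make few fetches at $u$ per point of $P_u$ without knowing these points. The difficulty is that requests whose windows share a point may demand successively newer copies, each forcing another fetch. We limit this by rounding the freshness demands to nested grids, and by making each request wait twice as long as its budget took to freeze.

When request $j$ freezes, let $x_j=d_j-L_j$, and let $\delta_j$ be the integer power of $3$ with $x_j\le\delta_j<3x_j$. Define its *service time* and *freshness threshold* by
$$
r_j=t_j+\frac{2y_j}{w},\qquad \ell_j=\delta_j\left(\left\lfloor \frac{L_j}{\delta_j}\right\rfloor-1\right). \tag{3}
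$$
At time $r_j$, the policy $\pi_\infty$ takes the following actions, with ties processed in any order.

1. It finds the first node on the path from $v_j$ to the server whose copy has timestamp at least $\ell_j$. The server always qualifies.
2. It passes this copy down to $v_j$. Every cache on the way keeps it.
3. It serves request $j$.

**Theorem 3.** *Suppose all caches have infinite capacity. On every tree, for all link costs and all request sequences, the cost of $\pi_\infty$ for a content with cost ratio $\rho\in(0,\infty)$ is at most $R(\rho)Y$. Hence $\pi_\infty$ is $\bar R$-competitive, with no additive constant.*

*Proof:* See Appendix C.

*Remark 1 (Size of the ratio).* We have $R(1)=25$. The default parameters of [1], namely $c_a=0.1$, $\lambda=0.01$ and $c_w=0.01$, give $\rho=0.1$ and $R(\rho)=25.8$.

*Remark 2 (Computation).* For each arrival epoch $s$, compute from the leaves upwards
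$$
g_u=\sum_{j:\,v_j=u}q_j(s,t)+\sum_{u'\text{ child of }u}g_{u'}^+-c_u.
$$
Given (2), a cache $v$ lies in a rooted set attaining equality exactly when $g_u\ge0$ for $v$ and all caches above it. These quantities are nondecreasing and piecewise linear in $t$. Their slopes change only when a request freezes, an offer becomes positive or some $g_u$ reaches zero. So the policy needs polynomially many arithmetic operations in $|V|$ and the number of requests.

*Remark 3 (Waiting is necessary).* No policy that always serves immediately is competitive, even for one cache with fetching cost $c$. Let $\eta=c/(mw)$, and choose an integer $K$ with $a\eta(K-1)\ge c$. Send $K^i$ requests at time $\eta(1-K^{-i})$, for $i=1,\dots,m$. Serving them all by one fetch at time $\eta$ costs $2c$. Without waiting, each group needs a new fetch or pays at least $c$ in ageing, for a total of at least $mc$.

## IV. Finite Caching Capacity

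We now let each leaf cache hold at most $M\ge1$ contents, while internal caches can hold all $N$. A tree with one cache is the system of [1]. We compare with an optimum whose leaf caches hold $M'\le M$ contents, the case $M'=M$ being the usual comparison.

### A. An Auxiliary Paging Problem

In *weighted paging*, each requested page must be present at once in a cache of $k$ slots, and loading a page costs its weight. We use two results, both valid up to an additive constant.

- Against an optimum with $h\le k$ slots, there is a deterministic $k/(k-h+1)$-competitive algorithm [22].
- There is a randomized $O(\log k)$-competitive algorithm [23].

Fix a leaf $v$. For each content $n$, set $b_0=-\infty$, and let $b_i$ be the first time $t$ at which the requests for $n$ at $v$ satisfy
$$
\sum_{j:\,b_{i-1}<t_j\le t}w_n(t-t_j)=c_v^n. \tag{4}
$$
At each $b_i$ we request page $n$, of weight $c_v^n$, and then a dummy page, of weight $\min_{n'}c_v^{n'}$. The dummy page lets us represent fetching and discarding by one extra slot. The resulting *page sequence* of $v$ depends only on the arrivals.

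**Lemma 4.** *Consider any schedule in which leaf $v$ has capacity $M'$. Let $C_v$ be its fetching cost at $v$ plus the waiting cost of the requests at $v$. Then the page sequence of $v$ can be served with $M'+1$ slots at cost at most $4C_v$.*

*Proof:* See Appendix D.

### B. Content Caching and Delivery Policy

The policy $\pi_M$ simulates $\pi_\infty$ for every content, and the internal caches act exactly as in the simulation. Each leaf runs a paging algorithm with $M+1$ slots on its page sequence.

A *residence period* $[f,e]$ of content $n$ at a leaf lasts from a loading of page $n$ until its next eviction. We allow $e=f$ and $e=\infty$. Each request $j$ for $n$ at that leaf is assigned to the first period with $e\ge t_j$. For each period, the leaf acts as follows.

1. It fetches $n$ at time $f$ and retains it until $e$. During the period it fetches $n$ again whenever the simulated leaf does.
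2. It serves each assigned request with $r_j\le e$ at time $\max\{f,r_j\}$.
3. If assigned requests remain after time $e$, let $y_*$ be the smallest of their final budgets. At time $e+2y_*/w_n$, it fetches $n$ and serves all of them. It then discards $n$, unless a later period is in progress.

Within an instant, internal caches act first and discards come last.

**Theorem 5.** *Suppose internal caches can store all contents and leaf caches have capacity $M$. On every tree, against an optimum with leaf capacity $M'\le M$, the policy $\pi_M$ has competitive ratio at most*
$$
\bar R+2+2\bar\rho+4(3+\bar\rho)\gamma .
$$
*Here $\gamma=(M+1)/(M-M'+1)$ with the deterministic paging algorithm, and $\gamma=O(\log(M+1))$ with the randomized one.*

*Proof:* See Appendix E.

In particular, the deterministic policy has $\gamma\le2$ when $M'\le M/2$.

## V. Optimality and Limits

The following theorem shows that the dependence on $M$ in the randomized bound is optimal, and explains our two structural assumptions. In part (c), the tree is replaced by a connected undirected graph, and a cache may fetch from any neighbour.

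**Theorem 6.** *Fix any rates $a,w>0$, common to all contents, and let $\rho=a/w$. The following hold for randomized online policies.*

*(a) With one cache of capacity $M$, $M+1$ contents and unit fetching costs, the competitive ratio is at least $1+\frac12+\dots+\frac1M$.*

*(b) For all $k,M\ge1$, there is a tree with one internal cache and $2k^2$ leaves on which, with $2M$ contents and capacity $M$ at every cache, the ratio is at least $k/16$.*

*(c) With infinite capacities, every graph with $\nu$ nodes admits ratio $O(R(\rho)\log\nu)$. For every $k\ge1$, some graph with at most $4^k$ nodes forces ratio at least $k/4$.*

*Proof:* See Appendix F.

The lower bounds transfer constructions for static contents to our model. Parts (a) and (c) use the classical instances for paging [24] and online Steiner trees [25]. Part (b) resembles lower bounds for non-clairvoyant aggregation [26].

## VI. Conclusion

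We studied caching with fetching, ageing and waiting costs on cache hierarchies under arbitrary requests. With infinite capacities, the competitive ratio is bounded by a function of the cost ratio alone (Theorem 3). For fixed cost rates, limiting the leaf caches to $M$ contents makes the optimal randomized ratio $\Theta(\log M)$ (Theorems 5 and 6).

We do not know whether the dependence on $\rho$ can be removed. Two other open directions are finite internal caches under stochastic requests, and policies that use version numbers seen at one cache to assess the copies at another.

## Appendix

### A. Proof of Lemma 1

For $t\le s$ we have $y_j(t)\le w(s-t_j)^+\le\phi_j(s)$. Hence
$$
q_j(s,t)=0\qquad\text{whenever } t\le s. \tag{5}
$$

*Feasibility.* First let $s$ be an arrival epoch and $X$ a nonempty rooted set. The left side of (2) is continuous and nondecreasing in $t$. If it ever exceeds $c(X)$, there is a last time $t$ at which it equals $c(X)$, and $t>s$ by (5).

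Every request in $X$ that has arrived and satisfies $\phi_j(s)\le y_j(t)$ is frozen by time $t$. Every other request in $X$ offers zero to $s$ for a short time after $t$. So the left side is constant just after $t$, a contradiction.

Now fix $t$ and $X$, and vary $s$. Between consecutive arrival epochs each $\phi_j$ is linear, so the left side of (2) is convex there. It is nondecreasing before the first arrival and nonincreasing after the last. Its maximum is therefore attained at an arrival epoch, and (2) holds for all real $s$.

*Freezing.* The constraint with $s=t_j$ and $X=V$ gives $y_j(t)\le c(V)$, so request $j$ freezes. Freezing with $y_j=0$ would require equality in (2) with $s=t=t_j$ and $X\neq\emptyset$. This contradicts (5).

*Lower bound.* Take any schedule of finite cost. Let $X_s$ be the set of caches that fetch a copy with timestamp $s$. This set is rooted, and the total fetching cost is at least $\sum_sc(X_s)$.

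Suppose request $j$ is served with timestamp $s(j)$. Then $v_j\in X_{s(j)}$, and its cost (1) is at least $\phi_j(s(j))$. By (2),
$$
Y\le\sum_j\phi_j(s(j))+\sum_s\sum_{j:\,s(j)=s}(y_j-\phi_j(s))^+\le\sum_j\phi_j(s(j))+\sum_sc(X_s).
$$
The right side is at most the cost of the schedule. ∎

### B. Proof of Lemma 2

For each request $k$, fix a pair $(s_k,X_k)$ that makes it freeze. Then $s_k\in I_k$ and $v_k\in X_k$. For $u\in X_k$, define
$$
F(k,u)=\{i:\ v_i\in X_k\cap T_u,\ d_i\in I_k\}.
$$

*Step 1: the requests in $F(k,u)$ pay for $X_k\cap T_u$.* At time $d_k$, constraint (2) is an equality for $(s_k,X_k)$, and it holds for the rooted set $X_k\setminus T_u$. Subtracting gives
$$
c(X_k\cap T_u)\le\sum_{i:\,v_i\in X_k\cap T_u}q_i(s_k,d_k).
$$
Consider a request $i$ with a positive term in this sum. The freezing rule gives $d_i\le d_k$. Thus $q_i(s_k,d_i)=q_i(s_k,d_k)>0$, and (5) gives $d_i>s_k$. So $d_i\in I_k$, and
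$$
c(X_k\cap T_u)\le\sum_{i\in F(k,u)}y_i. \tag{6}
$$

*Step 2: construction.* Process the caches with parents before children. At cache $u$ we build a set $K_u$ of requests. Throughout, $P_u$ denotes the set of endpoints of the windows $I_k$ with $k\in K_u$.

Initially, $K_u$ consists of the requests $k$ that were selected at a proper ancestor of $u$ and satisfy $u\in X_k$. Scan the requests located in $T_u$ in nondecreasing order of freezing time. If the window of the scanned request $j$ contains no point of the current $P_u$, *select $j$ at $u$* and add it to $K_u$.

Once $j$ has been scanned, $I_j$ meets $P_u$, as required. A selected request $k$ is inherited along the path down to $v_k$, so it is selected only once, say at $u_k$. It belongs to $K_u$ exactly for $u\in X_k\cap T_{u_k}$. Hence
$$
\sum_uc_u|K_u|=\sum_{k\text{ selected}}c(X_k\cap T_{u_k}). \tag{7}
$$

*Step 3: when $j$ is selected at $u$, its window is disjoint from $I_k$ for every $k$ already in $K_u$.* Suppose the two windows meet. Since $I_j$ contains neither endpoint of $I_k$, it lies in the interior of $I_k$. In particular, $d_j<d_k$.

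As $v_j\in T_u\subseteq T_{u_k}$, request $j$ was scanned at $u_k$ before $k$. After that scan, $P_{u_k}$ contained a point of $I_j\subset I_k$. Then $k$ would not have been selected, a contradiction.

*Step 4: the sets $F(k,u_k)$ of selected requests are pairwise disjoint.* Suppose $i\in F(k,u_k)\cap F(j,u_j)$, with $k$ selected before $j$. Both $u_k$ and $u_j$ lie on the path from $v_i$ to the server. By the processing order, $u_k$ is $u_j$ or an ancestor of it.

Since $X_k$ is rooted and contains $v_i$, it contains $u_j$. So $k$ was in $K_{u_j}$ when $j$ was selected, and Step 3 gives $I_j\cap I_k=\emptyset$. But $d_i$ lies in both windows, a contradiction.

By (6), (7) and Step 4, $\sum_uc_u|K_u|\le Y$. The lemma follows because $|P_u|\le2|K_u|$. ∎

### C. Proof of Theorem 3

*Waiting and ageing costs.* By (3),
$$
L_j-2\delta_j<\ell_j\le L_j-\delta_j. \tag{8}
$$
Since $r_j=d_j+y_j/w$ and $\delta_j<3x_j$, we get $r_j-\ell_j<y_j/w+7x_j$. Also $ax_j=(1+\rho)y_j$. Therefore
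$$
w(r_j-t_j)=2y_j,\qquad a(r_j-\ell_j)\le(7+8\rho)y_j. \tag{9}
$$
The waiting and ageing costs thus total at most $(9+8\rho)Y$.

*Fetching costs.* Fix a cache $u$ and a point $p\in P_u$. Let $j_1,\dots,j_m$ be the requests that cause a fetch at $u$ and whose windows contain $p$, in order of service. We claim that
$$
m\le2\left(1+\lceil\log_3(2+1/\rho)\rceil\right). \tag{10}
$$

The timestamp at $u$ never decreases. Request $j$ causes a fetch at $u$ only if $u$ has no copy with timestamp at least $\ell_j$, and afterwards it has one. Hence
$$
\ell_{j_1}<\ell_{j_2}<\dots<\ell_{j_m}. \tag{11}
$$

If $p\in I_j$, then $p-\delta_j\le L_j\le p$. By (8), $\ell_j$ is a multiple of $\delta_j$ in the interval $(p-3\delta_j,\ p-\delta_j]$. This has two consequences.

- The interval contains exactly two multiples of $\delta_j$. By (11), at most two of our requests share a value of $\delta$.
- If $\delta_{j'}>\delta_j$ for two of our requests, then $\ell_{j'}\le p-3\delta_j<\ell_j$. By (11), $\delta_{j_1}\ge\dots\ge\delta_{j_m}$.

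The service times limit how far this sequence can fall. Since $p\le d_{j_1}$ and $d_{j_m}\le p+x_{j_m}$,
$$
p+\frac{y_{j_1}}{w}\le r_{j_1}\le r_{j_m}\le p+x_{j_m}+\frac{y_{j_m}}{w}=p+\left(2+\frac1\rho\right)\frac{y_{j_m}}{w}.
$$
Window lengths are proportional to budgets, so $x_{j_1}\le(2+1/\rho)x_{j_m}$. It follows that $\delta_{j_1}/\delta_{j_m}<3(2+1/\rho)$. This ratio is an integer power of $3$, so its exponent is at most $\lceil\log_3(2+1/\rho)\rceil$. This proves (10).

Every fetch at $u$ is caused by a request located in $T_u$, whose window meets $P_u$. By (10) and Lemma 2, the total fetching cost is at most
$$
4\left(1+\lceil\log_3(2+1/\rho)\rceil\right)Y.
$$
Adding the waiting and ageing costs gives $R(\rho)Y$. Lemma 1, summed over the contents, completes the proof. ∎

### D. Proof of Lemma 4

Keep page $n$ between its requests at $b_{i-1}$ and $b_i$ if the given schedule retains $n$ at $v$ at every time in $[b_{i-1},b_i]$. Otherwise, evict it immediately after the earlier request. Also evict it after its last request. At most $M'$ pages are kept at any time.

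The remaining slot holds the dummy page, except when it is borrowed to load a requested page that is missing. A miss for page $n$ thus costs at most $2c_v^n$, including the subsequent loading of the dummy page.

If the request at $b_i$ is a miss, one of the following holds for the schedule during $(b_{i-1},b_i]$.

1. It fetches $n$ at $v$.
2. It discards $n$ at $v$.
3. It never has $n$ at $v$. By (4), the requests arriving in this interval then incur waiting cost at least $c_v^n$.

For each content these intervals are disjoint, and there are no more discards than fetches. The weights of the missed pages therefore sum to at most $2C_v$, and the paging cost is at most $4C_v$. ∎

### E. Proof of Theorem 5

*Feasibility.* Every instant with page requests ends with a request for the dummy page, so a leaf retains at most $M$ contents. Each arrival lies in some interval $(b_{i-1},b_i]$, and its page is resident at the request at $b_i$. So every request is assigned to a period.

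Step 3 of the policy can be carried out online. All remaining requests arrived by time $e$. By time $e+y_*/w_n$, a request with the smallest budget has frozen, and every unfrozen one has budget at least $y_*$.

*Freshness.* In $\pi_\infty$, timestamps never decrease, and a parent's copy is at least as new as its child's. Hence, from time $r_j$ on, the parent of $v_j$ has timestamp at least $\ell_j$. By step 1, the actual copy at a leaf during a residence period is at least as new as the simulated one.

Now fix a leaf $v$, a content and a period $[f,e]$, and omit the content index.

*Requests served in step 2.* Such a request receives a timestamp of at least $\ell_j$. By (9), its cost is at most
$$
(9+8\rho)y_j+(w+a)(f-t_j)^+.
$$
Suppose $t_j<f$, and let $b_{i-1}<t_j\le b_i$. The period containing the page request at $b_i$ ends no earlier than $t_j$, so it is $[f,e]$ or a later period. Therefore $b_{i-1}<t_j<f\le b_i$.

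The index $i$ is thus determined by $f$, and (4) gives $\sum_jw(f-t_j)^+\le c_v$ over the assigned requests. The additional terms above total at most $(1+\rho)c_v$ per period.

*Requests served in step 3.* Let $k$ be a remaining request with $y_k=y_*$, and put $t=e+2y_*/w$. Since $t_k\le e<r_k$, we have
$$
r_k\le t\le r_k+2y_*/w.
$$
The copy fetched at $t$ therefore has timestamp at least $\ell_k$. Every remaining request $j$ has $e<r_j$ and $y_*\le y_j$. By (9),
$$
w(t-t_j)\le 4y_j,\qquad a(t-\ell_k)\le(7+10\rho)y_*\le(7+10\rho)y_j.
$$
Its cost exceeds the bound $(9+8\rho)y_j$ by at most $(2+2\rho)y_j$.

*Total cost.* Apart from fetches that also occur in the simulation, each period has at most two fetches. Each period also corresponds to a distinct loading, of cost $c_v$, by the paging algorithm. Let $A_v$ be the paging cost at leaf $v$, and $Y_n$ the total budget for content $n$. The cost of $\pi_M$ is at most
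$$
(\bar R+2+2\bar\rho)\sum_nY_n+(3+\bar\rho)\sum_vA_v.
$$
Lemma 1 gives $\sum_nY_n\le\mathrm{OPT}$. The page sequences do not depend on the policy's random choices. Lemma 4 and the paging guarantees therefore give $\sum_v\mathbb E[A_v]\le4\gamma\,\mathrm{OPT}+C$, with $C$ independent of the requests. ∎

### F. Proof of Theorem 6

Define the *static problem* on a network as follows. In each of $m$ rounds, a set of (cache, content) pairs is revealed. Each such content must reach its cache during that round, unless it is already there. Capacities are enforced between rounds, and only fetches are charged.

**Lemma 7.** *Suppose that, under some distribution of static inputs, every online algorithm has expected cost at least $U$ and the expected optimum is at most $U'$. Then, for any $a,w>0$, no randomized policy in our model has competitive ratio below $U/U'$.*

*Proof:* Let $B$ be the sum of all link costs over all contents, let $Z=N|V|$, and fix $\varepsilon>0$. Choose an integer $K$ and a number $\eta>0$ with
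$$
\frac{(K-1)w\varepsilon}{amZ}\ge B,\qquad a\eta K^m mZ=\varepsilon.
$$
We turn a static input into a *block* of time. The block starts with an idle interval of length $B/a$. Measured from the end of this interval, round $i$ occurs at $\tau_i=\eta K^i$, and each of its pairs is requested $K^{m-i}$ times. The block ends at $\tau_{m+1}$.

An offline schedule can empty its caches and carry out round $i$ of the static optimum at time $\tau_i$. It pays no waiting cost, and its ageing cost is at most $\sum_iZK^{m-i}a\tau_i=\varepsilon$.

Conversely, take an online policy. Call a copy *new* if its timestamp lies in the current block. Suppose a pair of round $i$ has no new copy at any time in $[\tau_i,\tau_{i+1})$. Then either one of its requests is served with an ageing cost of at least $B$, or all of them wait throughout this interval. The latter costs $wK^{m-i}(\tau_{i+1}-\tau_i)\ge B$.

An online static algorithm can therefore imitate the movements of the new copies. It serves each remaining pair directly from the server, at cost at most $B$, and discards the added copies. Its cost is at most the policy's cost in the block.

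Over $r$ independent blocks, the policy pays at least $rU$ in expectation, while the expected optimum is at most $r(U'+\varepsilon)$. Let $r\to\infty$ and then $\varepsilon\to0$. ∎

*Part (a).* In each round, request one of the $M+1$ contents uniformly at random. An online algorithm pays at least $m/(M+1)$ in expectation.

Split the rounds greedily into maximal phases with at most $M$ distinct contents. After the first phase, the optimum needs at most one fetch per phase. The phase lengths are independent, with mean $(M+1)\sum_{i=1}^M1/i$ by the coupon collector formula. The renewal theorem and Lemma 7 give the claim as $m\to\infty$.

*Part (b).* Let the internal cache have fetching cost $k$, and each leaf cost $1$. Split the contents into two groups of $M$, and give each group its own $k^2$ leaves. In each of $k$ rounds, request every content at an independent, uniformly random leaf of its group.

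In the first round, the optimum can send each content to all leaves that will request it, discarding it at the internal cache. This respects the capacities and costs at most $2M\cdot2k=4Mk$.

If an online algorithm makes at least $Mk^2/2$ leaf fetches with probability at least $1/2$, its expected cost is at least $Mk^2/4$. Otherwise, each round starts with fewer than $Mk^2/2$ copies at the leaves with probability at least $1/2$.

At such a start, at least $M$ contents are absent from the internal cache. The expected number of them found at the requested leaf is less than $M/2$. So the round costs at least $kM/2$ in expectation on the top link, and the total is again at least $Mk^2/4$. Lemma 7 gives the ratio $k/16$.

*Part (c), lower bound.* Start with one link of cost $1$, with the server at one end. Repeat the following $k$ times: replace each link by two parallel *sides*, each a path of two links of half its cost. The final graph has at most $4^k$ nodes. We identify a side with the subgraph that it eventually becomes.

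There is one content. We maintain a path, initially the original link. In round $i$, replace each of its $2^{i-1}$ links by a uniformly random side, and request the midpoints of the chosen sides. The final path contains all requests and costs $1$.

Reaching a midpoint of round $i$ requires links of total cost at least $2^{-i}$ within its side. For one replacement, let $z$ and $z'$ be the costs of the links already used in the chosen and rejected sides. During the round, the algorithm pays at least $2^{-i}-z$ in the chosen side. Since $\mathbb E[z]=\mathbb E[z']$, this payment plus $z'$ has expectation at least $2^{-i}$.

Summing over all replacements gives at least $k/2$. The payments are disjoint, and so are the rejected sides, so the sum is at most twice the algorithm's expected cost. Lemma 7 gives the ratio $k/4$.

*Part (c), upper bound.* By [27] and [28], every metric on $\nu$ points admits a random weighted tree on the same points whose distances dominate the metric and exceed it by a factor $O(\log\nu)$ in expectation.

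For each content, sample such a tree $S$ for the shortest-path metric, root it at the server, and simulate $\pi_\infty$ on $S$. Carry out each simulated fetch along a shortest path of the graph. The actual copies are at least as new as the simulated ones, so the cost is at most $R(\rho)\,\mathrm{OPT}_S$, where $\mathrm{OPT}_S$ is the optimum on $S$.

To bound $\mathrm{OPT}_S$, take any schedule on the graph. For each timestamp $s$, replace every link crossed by that timestamp with the path in $S$ between its endpoints. The union of these paths is connected and contains the server, so we can send a copy over it at time $s$.

A request $j$ that used timestamp $s$ can then be served at time $\max\{s,t_j\}$, at cost at most $\phi_j(s)$. This is no more than it paid before. The fetching cost grows by a factor $O(\log\nu)$ in expectation. Hence $\mathbb E[\mathrm{OPT}_S]=O(\log\nu)\,\mathrm{OPT}$ for each content, which proves the claim. ∎
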